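\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Le}{\mathcal{L}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf On the Continuity of the Slicing Cost\\ for Planar Domains of Class $\mathcal{C}^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bressan, Chiri and Marchini proved that the minimum slicing cost of a bounded, strongly
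Lipschitz planar domain changes little when the domain is modified only in a thin
neighborhood of its boundary. This note gives a short, self-contained proof, using only
compactness and elementary properties of Lipschitz maps. The same proof covers every bounded
open planar set which is locally the subgraph of a continuous function. For strongly Lipschitz
domains, the last section shows that the change in cost is at most linear in the width of the
neighborhood, when this width is small.
\end{abstract}

\section{Introduction}
\label{s:1}

We consider the problem of sweeping a planar region, at a unit rate of area, by a moving front
which is on average as short as possible. Bressan, Chiri and Marchini \cite{BCM} study it in
connection with the control of an invasive population on an island; see \cite{BMS} for this
model. Throughout, $\Le^2$ is Lebesgue measure and $\Ha^1$ is one-dimensional Hausdorff measure.

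\begin{definition}\label{d:11}
A {\bf slicing} of a bounded open set $G\subset\R^2$ of area $T$ is a family of measurable sets
$\Omega(t)\subseteq G$, $0\le t\le T$, which increase with $t$ and satisfy $\Le^2(\Omega(t))=t$.
Its {\bf cost}, and the {\bf minimum slicing cost} of $G$, are
\begin{equation}\label{J}
J(\Omega)\doteq\int_0^T\Ha^1\bigl(G\cap\partial\Omega(t)\bigr)\,dt,
\qquad\qquad V(G)\doteq\inf_\Omega J(\Omega).
\end{equation}
\end{definition}

We do not require $G$ to have finite perimeter, or the infimum to be attained.
Intersecting $G$ with parallel half planes gives a slicing whose cuts have length at most
$\diam G$. Hence
\begin{equation}\label{fin}
V(G)\le \Le^2(G)\,\diam G<\infty .
\end{equation}

Write $B(x,r)$ for the open disc with center $x$ and radius $r>0$, and set
$$B(G,r)\doteq\{x\,;~d(x,G)<r\},\qquad\qquad B(G,-r)\doteq\{x\,;~B(x,r)\subseteq G\}.$$
We are interested in the following property of $G$.

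\begin{itemize}
\item[{\bf (C)}] {\bf Continuity of the cost.} {\it For each $\ve>0$ there is $r>0$ such that
$|V(G')-V(G)|\le\ve$ for all open sets $G'$ with}
\begin{equation}\label{near}
B(G,-r)\subseteq G'\subseteq B(G,r).
\end{equation}
\end{itemize}

The main theorem of \cite{BCM}, Theorem~4.1, asserts that strongly Lipschitz domains
satisfy {\bf (C)}. The proof given there is the only earlier one we know. It takes two results
from Hofmann, Mitrea and Taylor \cite{HMT}: there is a smooth vector field $h$ transversal to
$\partial G$, and the maps $x\mapsto x\pm s h(x)$ carry $G$ onto strictly larger and strictly
smaller domains. Slicings are transported by these maps, using Jacobian estimates and a change
of time. A monotonicity lemma, with a second change of time, then places $V(G')$ between the
costs of the two deformed domains.

We keep from \cite{BCM} the plan of transporting slicings by a map near the identity and
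reparameterizing them by area. The proof is simplified in two ways.
\begin{itemize}
\item No transversal field is needed. In a boundary chart $\Gamma$, move each point downward by a
fixed fraction of its distance from the complement $\Gamma^c$. Points cannot leave the chart,
so they cannot leave $G$. Doing this once in each chart sends $\ov G$ into $G$.
This replaces both results from \cite{HMT}.
\item One inequality, $V(G_1)\le\lambda^{-3}V(G_2)$, replaces both the monotonicity lemma and the
Jacobian estimates. It is applied with the same map to the pairs $(G,G')$ and $(G',G)$.
\end{itemize}
The Lipschitz regularity of $\partial G$ is never used, so {\bf (C)} follows for all bounded
domains of class $\mathcal C^0$.

Maps which shrink a domain into itself are well known, and we make no claim to their discovery.
The closest constructions are those of Burenkov and Davies \cite{BD} and of Burenkov and Lamberti
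\cite{BL}, who combine local translations by a partition of unity to study eigenvalues.
Ball and Zarnescu \cite{BZ} deform $\mathcal C^0$ domains along a smooth field of good directions.
Pushing in one chart at a time is a familiar device in topology, as in Connelly's proof of the
collaring theorem \cite{C}. Pulling back a sweepout by an expanding map is standard in the theory
of widths; see Guth \cite{Gu}.

The comparison inequality is proved in Section~\ref{s:2}, and the continuity theorem in
Section~\ref{s:3}. Section~\ref{s:4}, which is not needed for that theorem, gives a linear rate
for strongly Lipschitz domains. The Appendix contains two comments on the definition (\ref{J}).

\section{A comparison between slicing costs}
\label{s:2}

We use the elementary fact that a Lipschitz map with constant $L$ multiplies lengths by at most
$L$ and areas by at most $L^2$. In particular, a Lipschitz map of the line or of the plane into
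itself takes Lebesgue measurable sets to Lebesgue measurable sets.

\begin{lemma}\label{l:21}
Let $\lambda>0$, and let $\Phi$ be a bi-Lipschitz homeomorphism of $\R^2$ such that
\begin{equation}\label{low}
|\Phi(x)-\Phi(y)|\ge\lambda\,|x-y|\qquad\text{for all }x,y\in\R^2.
\end{equation}
If $G_1,G_2$ are bounded open sets and $\Phi(G_1)\subseteq G_2$, then
$V(G_1)\le\lambda^{-3}\,V(G_2)$.
\end{lemma}

\noindent{\bf Proof.} {\bf 1.} Put $T_i=\Le^2(G_i)$. Given any slicing $\Omega$ of $G_2$, define
$$\ell(t)\doteq\Ha^1\bigl(G_2\cap\partial\Omega(t)\bigr),\qquad
S(t)\doteq G_1\cap\Phi^{-1}\bigl(\Omega(t)\bigr),\qquad a(t)\doteq\Le^2\bigl(S(t)\bigr).$$
Since $G_1$ is open and $\Phi$ is a homeomorphism,
\begin{equation}\label{bd}
G_1\cap\partial S(t)=G_1\cap\Phi^{-1}\bigl(\partial\Omega(t)\bigr)
\subseteq\Phi^{-1}\bigl(G_2\cap\partial\Omega(t)\bigr).
\end{equation}
The map $\Phi^{-1}$ has Lipschitz constant $\lambda^{-1}$. Therefore, for $0\le t\le t'\le T_2$,
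\begin{equation}\label{la}
\Ha^1\bigl(G_1\cap\partial S(t)\bigr)\le\lambda^{-1}\ell(t),\qquad\qquad
0\le a(t')-a(t)\le\lambda^{-2}(t'-t).
\end{equation}
Also $a(0)=0$ and $a(T_2)=T_1$, because $\Omega(0)$ and $G_2\setminus\Omega(T_2)$ are null sets.

\medskip
{\bf 2.} For $\tau\in[0,T_1]$, let $\theta(\tau)$ be the first time $t$ at which $a(t)=\tau$.
Then $\theta$ is increasing, and $\tau\mapsto S(\theta(\tau))$ is a slicing of $G_1$.
Since $\tau=a(\theta(\tau))$, for every $c>0$ we have
$$\{\ell\circ\theta>c\}\subseteq a\bigl(\{\ell>c\}\bigr).$$
By (\ref{la}), the measure of the right hand side is at most $\lambda^{-2}$ times that of
$\{\ell>c\}$. Using the first bound in (\ref{la}), and then integrating these measures over $c>0$,
we obtain
$$V(G_1)\le\lambda^{-1}\int_0^{T_1}\ell\bigl(\theta(\tau)\bigr)\,d\tau
\le\lambda^{-3}\int_0^{T_2}\ell(t)\,dt=\lambda^{-3}J(\Omega).$$
It remains to take the infimum over $\Omega$. \eop

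\section{Continuity of the slicing cost}
\label{s:3}

\begin{definition}\label{d:31}
A nonempty bounded open set $G\subset\R^2$ is {\bf of class $\mathcal C^0$} if every point of
$\partial G$ lies in an open rectangle $\Gamma$ such that, for some orthonormal coordinates
$(y_1,y_2)$ and some continuous function $\vp:\R\to\R$,
\begin{equation}\label{chart}
\Gamma\cap G=\Gamma\cap\{y_2<\vp(y_1)\},\qquad\qquad
\Gamma\cap\partial G=\Gamma\cap\{y_2=\vp(y_1)\}.
\end{equation}
It is {\bf strongly Lipschitz} if the functions $\vp$ can be chosen Lipschitz continuous.
\end{definition}

Every planar domain which is strongly Lipschitz according to \cite[Definition~4.1]{BCM} is so in
the above sense. Connectedness is not assumed.

\begin{lemma}\label{l:31}
Let $G$ be of class $\mathcal C^0$ and let $0<\lambda<1$. Then there is a bi-Lipschitz
homeomorphism $\Phi$ of $\R^2$ which satisfies (\ref{low}) and maps $\ov G$ into $G$.
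\end{lemma}

\noindent{\bf Proof.} {\bf 1.} Cover the compact set $\partial G$ by rectangles
$\Gamma_1,\dots,\Gamma_N$ as in (\ref{chart}). Let $\bfn_i$ be the unit vector in the positive
$y_2$ direction of the $i$-th chart. Choose $s\in\,]0,1[$ with $(1-s)^N=\lambda$, and define
\begin{equation}\label{Phi}
\psi_i(x)\doteq x-s\,d(x,\Gamma_i^c)\,\bfn_i\,,\qquad\qquad
\Phi\doteq\psi_N\circ\dots\circ\psi_1\,.
\end{equation}
Each $\psi_i$ is the identity plus a contraction with constant $s$. Hence it is a bijection of
$\R^2$, and
$$(1-s)|x-y|\le|\psi_i(x)-\psi_i(y)|\le(1+s)|x-y|.$$
Thus $\Phi$ is a bi-Lipschitz homeomorphism satisfying (\ref{low}).

\medskip
{\bf 2.} The map $\psi_i$ fixes every point outside $\Gamma_i$. It moves a point
$x\in\Gamma_i\cap\ov G$ downward, by a positive amount smaller than $d(x,\Gamma_i^c)$.
The image is thus in $\Gamma_i$ and strictly below the graph, so it belongs to $G$.
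In particular, $\psi_i(G)\subseteq G$ for all $i$. A point of $\partial G$ stays fixed until the
first index $i$ for which it lies in $\Gamma_i$. At that step it enters $G$, and it remains in $G$
afterwards. Hence $\Phi(\ov G)\subseteq G$. \eop

The next statement contains Theorem~4.1 of \cite{BCM}.

\begin{theorem}\label{t:31}
Let $G\subset\R^2$ be a bounded open set of class $\mathcal C^0$, for instance a strongly
Lipschitz domain. Given $\ve>0$, there is $r>0$ such that every open set $G'$ with
$B(G,-r)\subseteq G'\subseteq B(G,r)$ satisfies
$$|V(G')-V(G)|\le\ve .$$
\end{theorem}

\noindent{\bf Proof.} By (\ref{fin}) we can choose $\lambda\in\,]0,1[$ with
$(\lambda^{-3}-1)V(G)\le\ve$. Let $\Phi$ be the map in Lemma~\ref{l:31}, and let $L$ be a
Lipschitz constant for it. The compact set $\Phi(\ov G)$ has distance $\eta>0$ from $G^c$. Take
\begin{equation}\label{r}
0<r\le\frac{\eta}{1+L}\,.
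\end{equation}
If $x\in B(G,r)$, then $d(\Phi(x),G^c)\ge\eta-Lr\ge r$. In other words,
$$\Phi\bigl(B(G,r)\bigr)\subseteq B(G,-r).$$
Both $G$ and $G'$ lie between $B(G,-r)$ and $B(G,r)$. Hence $\Phi(G)\subseteq G'$ and
$\Phi(G')\subseteq G$, and Lemma~\ref{l:21} gives
$\lambda^3V(G)\le V(G')\le\lambda^{-3}V(G)$. Since $1-\lambda^3\le\lambda^{-3}-1$, we conclude that
\begin{equation}\label{diff}
|V(G')-V(G)|\le(\lambda^{-3}-1)\,V(G),
\end{equation}
which is at most $\ve$. \eop

The following two observations concern the hypotheses. They use that $V>0$ for a square and for a
disc, by the relative isoperimetric inequality.

\begin{example}{\rm
Some assumption on $G$ is necessary. Let $Q$ be the open unit square, and obtain $G$ from $Q$ by
removing $k-1$ vertical segments, leaving $k$ strips of width $1/k$. Sweeping one strip after
another with horizontal cuts shows that $V(G)\le1/k$. The set $G'=Q$ satisfies (\ref{near}) for
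every $r>0$. So {\bf (C)} fails for $G$ when $k>1/V(Q)$.}
\end{example}

\begin{remark}{\rm
The inclusions (\ref{near}), which are also the hypothesis of \cite[Theorem~4.1]{BCM}, cannot be
replaced by closeness of the boundaries alone. If $G$ is the unit disc and $G'=\{1-r<|x|<1\}$,
the Hausdorff distance between $\partial G$ and $\partial G'$ is $r$. Yet $V(G')\le4\pi r$
by (\ref{fin}).}
\end{remark}

\section{A linear estimate for Lipschitz domains}
\label{s:4}

When the graphs in (\ref{chart}) are Lipschitz, the formula (\ref{Phi}) also gives a rate.

\begin{proposition}\label{p:41}
Let $G\subset\R^2$ be a strongly Lipschitz domain. There are constants $C,r_0>0$, depending on $G$,
such that $|V(G')-V(G)|\le Cr$ whenever $0<r\le r_0$ and the open set $G'$ satisfies (\ref{near}).
\end{proposition}

\noindent{\bf Proof.} {\bf 1.} Fix the charts in Lemma~\ref{l:31} so that their functions $\vp_i$
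have a common Lipschitz constant $\Lambda$. Consider the maps (\ref{Phi}) with $0<s\le1/2$, and
write $\delta(x)=d(x,G^c)$, $d_i(x)=d(x,\Gamma_i^c)$. We claim that, for $x\in\ov G$,
\begin{equation}\label{depth}
\delta\bigl(\psi_i(x)\bigr)\ge\frac{\delta(x)}2\,,\qquad\qquad
\delta\bigl(\psi_i(x)\bigr)\ge\frac{s\,d_i(x)}{1+\Lambda}\,.
\end{equation}
Since $\psi_i$ is onto and $\psi_i(G)\subseteq G$, each $z\notin G$ equals $\psi_i(w)$ for some
$w\notin G$. Then $|z-\psi_i(x)|\ge(1-s)|w-x|\ge\delta(x)/2$, which proves the first bound.

For the second, we may assume that $h\doteq s\,d_i(x)>0$. Let $|z-\psi_i(x)|<h/(1+\Lambda)$.
Then $|z-x|<2h\le d_i(x)$, so $z\in\Gamma_i$. The function $y_2-\vp_i(y_1)$ has Lipschitz constant
$1+\Lambda$, and its value at $\psi_i(x)$ is at most $-h$. It is thus negative at $z$, and $z\in G$.

\medskip
{\bf 2.} By compactness, there is $m>0$ such that $\max\{\delta,d_1,\dots,d_N\}\ge m$ on $\ov G$.
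Put $D=\max_i\diam\Gamma_i$ and let $s\le s_0\doteq\min\{1/2,\ m/(2ND)\}$.
Given $x\in\ov G$, the points $x^0=x$, $x^i=\psi_i(x^{i-1})$ lie in $\ov G$ and satisfy
$|x^i-x|\le NsD\le m/2$. Hence either $\delta(x^0)\ge m$, or $d_i(x^{i-1})\ge m/2$ for some $i\ge1$.
In both cases (\ref{depth}) yields
$$\delta\bigl(\Phi(x)\bigr)\ge c\,s,\qquad\text{where}\quad c\doteq\frac{2^{-N}m}{1+\Lambda}\,.$$

{\bf 3.} In the proof of Theorem~\ref{t:31} we therefore have $\eta\ge cs$, and we can take
$L=2^N$. Given $0<r\le r_0\doteq cs_0/(1+2^N)$, choose $s=(1+2^N)r/c$. Then (\ref{r}) holds, and
(\ref{diff}) becomes
$$|V(G')-V(G)|\le\bigl((1-s)^{-3N}-1\bigr)V(G).$$
For $s\le1/2$, the right hand side is bounded by a constant times $s$, hence by a constant
times $r$. \eop

The order in $r$ cannot be improved. If $G$ is the unit disc and $G'=B(G,r)$, scaling gives
$V(G')=(1+r)^3V(G)\ge V(G)+3r\,V(G)$.

\section{Appendix: on the definition of the cost}
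\label{s:A}
{\small

{\bf Measurability.} The integrand in (\ref{J}) is a Borel function of $t$ for every slicing, as is
implicit in \cite{BCM}. Indeed, an open disc meets $\partial\Omega(t)$ exactly when it meets both
$\Omega(t)$ and its complement. By monotonicity, this happens for $t$ in an interval.
Consequently $\{t\,;~A\cap\partial\Omega(t)\neq\emptyset\}$ is Borel when $A$ is open.
Using the neighborhoods $B(A,1/k)$, the same follows when $A$ is compact.

Now let $K\subset G$ be compact, and let $\Ha^1_\rho$ be the Hausdorff premeasure defined by open
covers with diameters less than $\rho$. One has $\Ha^1_\rho(K\cap\partial\Omega(t))<c$ exactly when
$\partial\Omega(t)$ misses $K\setminus\bigcup_jU_j$ for some finite family of sets $U_j$, each a
finite union of rational discs, with $\diam U_j<\rho$ and $\sum_j\diam U_j<c$. There are countably
many such families, so this is a Borel condition on $t$. To conclude, let $\rho\to0$ and let $K$
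increase to $G$.

\medskip
{\bf Perimeter in place of length.} One may prefer to measure the cuts by relative perimeter.
This amounts to replacing $\partial\Omega(t)$ in (\ref{J}) by the essential boundary, that is, the
set of points where $\Omega(t)$ has neither density $0$ nor density $1$. The integrand is then
lower semicontinuous, because the characteristic function of $\Omega(t)$ depends continuously on $t$
in $L^1$. All the above results hold for this cost, with the same proofs. The bound (\ref{fin})
persists because the essential boundary is contained in the topological one. The relation
(\ref{bd}) persists because density is a local notion, and bi-Lipschitz homeomorphisms preserve
points of density $0$ and points of density $1$.
}

\end{document}
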